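# A smooth neural network based on a Riccati equation for convex programs with second-order cone and semidefinite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a smooth neural network for twice continuously differentiable convex programs over symmetric cones. The cone is represented by one Riccati equation, started in the interior of the cone. No projection, square root or smoothing parameter is used. For affine constraints the cone enters only through Jordan products, and for nonlinear cone-convex constraints one uniformly bounded inverse is also used. Whenever a KKT point exists, the primal state converges to an optimal solution from every such start, and its time average has error $O(1/t)$. Strictly complementary equilibria are Lyapunov stable, and they are exponentially stable when the linearized KKT system is nonsingular. For programs constrained by a linear matrix inequality, we derive an iteration that treats the cone with seven matrix products per step and no factorization. For sufficiently small constant step sizes it has the corresponding convergence properties.

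**Keywords:** Neural network; Riccati equation; Stability; Second-order cone; Semidefinite programming

## 1. Introduction

We consider the convex program

$$\begin{aligned}\min\quad & f(x)\\ \text{s.t.}\quad & Ax=b\\ & -g(x)\in\mathcal K,\end{aligned}\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $\mathbb V$. Throughout, $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb V$ are of class $C^2$, $f$ is convex, and $g$ is $\mathcal K$-convex, that is, $\langle a,g(\cdot)\rangle$ is convex for each $a\in\mathcal K$. The main cases are products of second-order cones [1] and cones of positive semidefinite matrices.

A neural network for (1) is a differential equation whose state should settle at a solution. Ideally it converges from arbitrary starting values, converges exponentially near a regular solution, and can be assembled from adders, multipliers and integrators. Four families of models address these aims.

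*Merit function networks* follow the gradient of a squared KKT residual [14,17,18]. Our starting point is the model of Miao, Chen and Ko [18], built on the generalized Fischer–Burmeister function. Their aim is to reach a solution from any initial state, but their stability theorems are local and assume an isolated equilibrium and a nonsingular Jacobian. The model also requires fractional powers in $\mathbb V$.

*Projection and proximal networks* [6,14] can be made globally convergent by monotonicity arguments. They are nonsmooth, and for matrices they call for a spectral decomposition at every instant. The same cost appears in first-order methods for semidefinite programs, which attain an averaged rate $O(1/k)$ [5] and a local linear rate under strict complementarity [13]. One remedy is to approximate every projection by an inner sequence of matrix products [12].

*Mirror flows*, related to the exponential multiplier method [3,8], are smooth inside the cone. They can converge as slowly as $1/t$ at a regular solution; see Example 5.1.

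*Lagrange networks* [22] with squared variables need only multiplications, as does the Burer–Monteiro factorization [4,7]. For scalar inequalities, smooth globally convergent flows of a related kind are known [9]. However, the identification of squared-variable dynamics with mirror flows does not extend to matrix factors [15]. In the experiments of [18], the Lagrange network failed on two of four examples.

We show that the three aims are compatible on every symmetric cone. In matrix notation, and for affine $g$, the cone is represented by

$$\dot s=w^2-sws,\qquad z=(s^2-w)^2,$$

where $w$ is an extrapolated slack, $z$ is the multiplier and $s$ is an internal state. Our results are as follows.

1. If (1) has a KKT point and $s(0)\in\operatorname{int}\mathcal K$, then the trajectory is bounded and $x(t)$ converges to a solution. The averaged error is $O(1/t)$. No strict convexity, uniqueness, rank condition or tuning is required (Theorems 4.1 and 4.2).
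2. A strictly complementary equilibrium is Lyapunov stable, and it is exponentially stable if the linearized KKT system is nonsingular. For quadratic $f$ and affine $g$, strict complementarity of a limit point alone gives exponential convergence (Theorem 4.3).
3. For a linear matrix inequality, a single loop with seven matrix products per step has the corresponding convergence and rates. Its constant step size must be below a threshold that depends on the problem and the starting point (Theorem 5.1).

To our knowledge, this combination of guarantees has not previously been obtained with the cone handled by a fixed polynomial.

Section 2 collects background material. Section 3 introduces the network, and Section 4 analyzes it. Section 5 treats the discrete iteration and two examples, and Section 6 concludes.

## 2. Preliminaries

The algebra $\mathbb V$ has product $\circ$, identity $e$, and an inner product for which each map $L(s):w\mapsto s\circ w$ is self-adjoint. The cone $\mathcal K$ is self-dual, and $a\preceq a'$ means $a'-a\in\mathcal K$. Put $P(s)=2L(s)^2-L(s^2)$. For symmetric matrices, $P(s)w=sws$. For a second-order cone,

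$$s\circ w=(s^Tw,\ s_1w_2+w_1s_2),\qquad P(s)w=2(s^Tw)s-(s_1^2-\|s_2\|^2)(w_1,-w_2).$$

Every element has a spectral decomposition $s=\sum_i\lambda_ic_i$ in a Jordan frame, and we write $\varphi(s)=\sum_i\varphi(\lambda_i)c_i$. The frame gives the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$. The components of $w$ are denoted by $w_{ij}$.

**Lemma 2.1.**

(a) *On $\mathbb V_{ij}$, the maps $L(s)$ and $P(s)$ multiply by $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively. Moreover, $P(s)\mathcal K\subseteq\mathcal K$.*

(b) *If $\varphi$ is smooth near the spectrum of $s$, then $\varphi(\cdot)$ is smooth near $s$. Its derivative multiplies $\mathbb V_{ij}$ by the divided difference of $\varphi$ at $\lambda_i,\lambda_j$, and $\nabla\langle e,\varphi(s)\rangle=\varphi'(s)$.*

(c) *The derivative of $s^{-1}$ is $-P(s^{-1})$. For $a\in\mathcal K$, the function $\langle s^{-1},a\rangle$ is convex on $\operatorname{int}\mathcal K$.*

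(d) *If $w,z\in\mathcal K$ and $\langle w,z\rangle=0$, then $w\circ z=0$, and $w,z$ share a Jordan frame.*

(e) *If $\varphi$ is nonincreasing, then $\langle\varphi(s)-\varphi(s'),s-s'\rangle\le0$.*

**Proof.** For (a)–(d), see [10,20]. The convexity in (c) follows because the second derivative in a direction $d$ is $2\langle P(s^{-1})P(d)s^{-1},a\rangle\ge0$. The inner product in (e) equals $\sum_{i,j}(\varphi(\lambda_i)-\varphi(\lambda'_j))(\lambda_i-\lambda'_j)\langle c_i,c'_j\rangle$. □

A pair as in (d) is *complementary*. It is *strictly complementary* if also $w+z\in\operatorname{int}\mathcal K$.

**Lemma 2.2.** *Let $F$ be a $C^1$ map of a Euclidean space into itself, defined near a zero $u^*$, and let $J=DF(u^*)$. Suppose that the zeros of $F$ near $u^*$ form a $C^1$ manifold $\mathcal M$ whose tangent space at $u^*$ is $\ker J$.*

(a) *Near $u^*$, $\operatorname{dist}(u,\mathcal M)\le C\|F(u)\|$.*

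(b) *Suppose also that $\ker J^2=\ker J$ and that all nonzero eigenvalues of $J$ have negative real part. Then every solution of $\dot u=F(u)$ starting near $u^*$ converges exponentially to a point of $\mathcal M$.*

**Proof.** Let $u'$ be a point of $\mathcal M$ nearest to $u$. As $u\to u^*$, the vector $u-u'$ becomes orthogonal to $\ker J$, and $F(u)=J(u-u')+o(\|u-u'\|)$. This gives (a). Part (b) is the finite-dimensional case of [19, Theorem 2.1]. □

The Lagrangian of (1) is

$$\mathcal L(x,y,z)=f(x)-y^T(Ax-b)+\langle z,g(x)\rangle .$$

We write $\nabla g(x)^T$ for the derivative of $g$ and $\nabla g(x)$ for its adjoint. A *KKT point* satisfies $\nabla_x\mathcal L=0$ and $Ax=b$, with $(-g(x),z)$ complementary. The KKT points are the saddle points of $\mathcal L$ on $\mathbb R^n\times(\mathbb R^m\times\mathcal K)$. When they exist, they form the product of the solution set and a convex set of multipliers. The optimal value is denoted by $f^*$.

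## 3. Riccati neural network model

We treat two models together.

- **Model I**, for affine $g$: $\kappa=0$ and $\beta(s)=-s$.
- **Model II**, for any $\mathcal K$-convex $g$: $\kappa=1$ and $\beta(s)=(e+s)^{-1}$.

Put $r=(e+\kappa s)^{-1}$. In both models the derivative of $\beta$ is $-P(r)$, and $\langle\beta(s),g(\cdot)\rangle$ is convex for $s\in\mathcal K$. Define

$$R(s,w)=w^2-P(s)w,\qquad Z(s,w)=P(r)(s^2-w)^2\in\mathcal K .$$

The network has the state $u=(x,\xi,y,s)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m\times\mathcal K$. From it we compute, in order,

$$v=\xi-\nabla g(x)\beta(s),\qquad w=-g(x)-\nabla g(x)^Tv,\qquad z=Z(s,w),$$

and we set

$$\begin{cases}\dot x=v,\\ \dot\xi=-2v-\nabla f(x)+A^Ty-\nabla g(x)z,\\ \dot y=b-A(x+v),\\ \dot s=R(s,w).\end{cases}\tag{2}$$

The right-hand side is $C^1$ on a neighborhood of the closed state space. It uses only first derivatives of the data. In Model I it is a polynomial in $u$ and $\nabla f(x)$.

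Several ingredients are borrowed. Evaluating constraints at $x+\dot x$ is standard in inertial primal–dual dynamics [21]. The variable $\xi$ produces Hessian damping without second derivatives, as in [2]. The term $-P(s)w$ alone gives the flow of the logarithmic barrier [3]. The analysis by storage functions follows the idea of equilibrium-independent passivity [11]. The new ingredient is the pair $(R,Z)$, together with the identity in Lemma 3.1.

Let $E(s)=\langle e,\epsilon(s)\rangle$, where $\epsilon(\lambda)=\int_0^\lambda t^2(1+\kappa t)^{-2}dt$. Then $\nabla E(s)=q^2$ with $q=s\circ r$. Put

$$\hat z=Z(s,w)-P(r)R(s,w).$$

Along a trajectory, $\hat z=z+\dot\beta$.

**Lemma 3.1.** *For $s=\sum_i\lambda_ic_i\in\mathcal K$ and $w\in\mathbb V$,*

$$\langle\nabla E(s),R(s,w)\rangle+\langle w,\hat z\rangle=-\chi(s,w),\tag{3}$$

*where, with $r_i=(1+\kappa\lambda_i)^{-1}$,*

$$\chi(s,w)=\sum_{i<j}r_ir_j\Big(1-\frac{r_ir_j}{2}\Big)(\lambda_i-\lambda_j)^2\|w_{ij}\|^2\ge0 .$$

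*The function $\chi$ is continuous. If it vanishes, then $s$ and $w$ share a Jordan frame.*

**Proof.** The terms $w^2$ cancel in $\hat z$, which leaves

$$\hat z=P(r)\big(s^4-2L(s^2)w+P(s)w\big).$$

Put $q_i=\lambda_ir_i$. By Lemma 2.1(a),

$$\langle w,\hat z\rangle=\langle w,r^2\circ s^4\rangle-\sum_{i\le j}\big[r_ir_j(\lambda_i-\lambda_j)^2+q_iq_j\big]\|w_{ij}\|^2,$$

$$\langle q^2,R\rangle=\sum_{i\le j}\tfrac12(q_i^2+q_j^2)\|w_{ij}\|^2-\langle w,r^2\circ s^4\rangle .$$

Adding these and using $q_i-q_j=r_ir_j(\lambda_i-\lambda_j)$ gives (3). Continuity follows from (3), and $\chi\ge0$ because $0<r_i\le1$.

If $\chi=0$, then $w_{ij}=0$ whenever $\lambda_i\ne\lambda_j$. Thus $w$ lies in the sum of the subalgebras belonging to the distinct eigenvalues of $s$. Diagonalizing it in each subalgebra gives a common frame. □

The function $\eta(\lambda)=\lambda^4(1+\kappa\lambda)^{-2}$ is an increasing bijection of $[0,\infty)$. Define $\sigma(t)=\sqrt t$ for $t\ge0$ and $\sigma(t)=\eta^{-1}(-t)$ for $t\le0$. This function is continuous, and it is smooth away from $0$.

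**Lemma 3.2.** *Let $s\in\mathcal K$. Then $R(s,w)=0$ and $z=Z(s,w)$ hold if and only if $(w,z)$ is complementary and $s=\sigma(w-z)$. The pair is strictly complementary exactly when $s\in\operatorname{int}\mathcal K$.*

**Proof.** Suppose $w^2=P(s)w$, and let $c_0=\sum_{\lambda_i=0}c_i$. Then

$$\langle w,L(c_0)w\rangle=\langle w^2,c_0\rangle=\langle w,P(s)c_0\rangle=0,$$

so $w_{ij}=0$ whenever $\lambda_i\lambda_j=0$. Hence $w=P(s^\dagger)w^2\in\mathcal K$, where $s^\dagger$ inverts the nonzero eigenvalues of $s$. Now (3) gives $0\le\langle w,z\rangle=-\chi$. So $(w,z)$ is complementary and $\chi=0$.

In a common frame of $s$ and $w$, the eigenvalues $\omega_i$ of $w$ satisfy $\omega_i(\omega_i-\lambda_i^2)=0$. If $\omega_i>0$, then $\lambda_i=\sqrt{\omega_i}$ and the corresponding eigenvalue of $z$ is zero. If $\omega_i=0$, that eigenvalue is $\eta(\lambda_i)$. Thus $s=\sigma(w-z)$. The remaining claims follow by the same computation in a common frame of $w$ and $z$. □

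Consequently, the equilibria of (2) correspond one-to-one to the KKT points, through $s=\sigma(-g(x)-z)$ and $\xi=\nabla g(x)\beta(s)$. There are no spurious equilibria, even on the boundary of $\mathcal K$.

For $w'\in\mathbb V$ and $z'\in\mathcal K$, define the storage function

$$S(s)=E(s)+\langle\beta(s),w'\rangle+\langle s^{-1},z'\rangle,\qquad s\in\operatorname{int}\mathcal K.\tag{4}$$

**Lemma 3.3.**

(a) *If $\dot s=R(s,w)$ and $s\in\operatorname{int}\mathcal K$, then $\frac{d}{dt}s^{-1}\preceq w$ and*

$$\dot S\le-\langle\hat z,w-w'\rangle-\langle z,w'\rangle+\langle w,z'\rangle-\chi .\tag{5}$$

(b) *The function $S$ is bounded below, has bounded sublevel sets, and has a positive definite Hessian. If $(w',z')$ is strictly complementary, its minimizer is $\sigma(w'-z')$.*

**Proof.** (a) We have $\frac{d}{dt}s^{-1}=w-P(s^{-1})w^2\preceq w$. Combine this with (3) and $\dot\beta=\hat z-z$.

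(b) In Model I, $E$ grows cubically on $\mathcal K$ and $\beta$ is linear. In Model II, $E$ grows linearly and $\beta$ is bounded. This proves the first two claims.

We use the last two claims only for $w'\in\mathcal K$, and they are to be read with this restriction. The Hessian of $E$ is positive definite by Lemma 2.1(b), and the other two terms are convex by Lemma 2.1(c). Finally,

$$\nabla S=q^2-P(r)w'-P(s^{-1})z'$$

vanishes at $\sigma(w'-z')$, eigenvalue by eigenvalue. □

**Remark 3.1.** Model II can also be run without inversion. Make $r$ an additional state, use it in place of $\beta(s)$, and let

$$\dot r=r-P(r)(e+s+\dot s).$$

Then $\Delta=r^{-1}-e-s$ satisfies $\dot\Delta=-\Delta$. With a matched start, such as $s(0)=e$ and $r(0)=e/2$, this system reproduces (2) exactly. It is polynomial in its state and in the values of $\nabla f$, $g$ and $\nabla g$. Its Jacobian at an equilibrium has only the additional eigenvalue $-1$.

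## 4. Stability analysis

Fix $\pi=(x',y',z')$ with $z'\in\mathcal K$. Let $S$ be given by (4) with $w'=-g(x')$, and put

$$D=g(x')-g(x)-\nabla g(x)^T(x'-x)\in\mathcal K .$$

Our Lyapunov function is

$$V_\pi=\tfrac12\|x+v-x'\|^2+\tfrac12\|x-x'\|^2+\tfrac12\|y-y'\|^2+\langle\beta,D\rangle+S(s)+\mathcal L(x,y',z').\tag{6}$$

In both models $\langle\beta,D\rangle\ge0$.

**Lemma 4.1.** *Along (2), as long as $s\in\operatorname{int}\mathcal K$,*

$$\dot V_\pi\le-\|v\|^2-\chi(s,w)+\mathcal L(x',y,z)-\mathcal L(x,y',z').\tag{7}$$

**Proof.** Let $H=\nabla^2_{xx}\langle\beta,g(x)\rangle$, which is positive semidefinite. Differentiating $v$ gives

$$\frac{d}{dt}(x+v)=-v-\nabla f(x)+A^Ty-\nabla g(x)\hat z-Hv .$$

We also have

$$\nabla g(x)^T(x+v-x')=D-(w-w'),\qquad\langle\beta,\dot D\rangle=(x-x')^THv .$$

Since $\hat z-\dot\beta=z$, the first four terms of (6) have the total derivative

$$\begin{aligned}&-\|v\|^2-v^THv-\nabla f(x)^T(x+v-x')-y^T(Ax'-b)\\&\qquad+y'^T\big(A(x+v)-b\big)-\langle z,D\rangle+\langle\hat z,w-w'\rangle .\end{aligned}$$

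Add (5) and $\frac{d}{dt}\mathcal L(x,y',z')=v^T\big(\nabla f(x)-A^Ty'+\nabla g(x)z'\big)$. The terms containing $\hat z$ cancel. Dropping $-v^THv-\langle z,D\rangle\le0$, we obtain

$$\begin{aligned}\dot V_\pi\le{}&-\|v\|^2-\chi-\nabla f(x)^T(x-x')-y^T(Ax'-b)+\langle z,g(x')\rangle\\&+y'^T(Ax-b)-\langle z',g(x)\rangle .\end{aligned}$$

Convexity of $f$ now gives (7). □

**Theorem 4.1.** *Suppose that (1) has a KKT point. For every initial state with $s(0)\in\operatorname{int}\mathcal K$, the following hold.*

(a) *The solution of (2) exists for all $t\ge0$, is bounded, and satisfies $s(t)\in\operatorname{int}\mathcal K$.*

(b) *Every limit point of $u(t)$ is an equilibrium. Hence every limit point of $(x(t),y(t),z(t))$ is a KKT point.*

(c) *$x(t)$ converges to an optimal solution of (1).*

**Proof.** (a) Let $\pi$ be a KKT point. The saddle inequality and (7) give

$$\dot V_\pi\le-\|v\|^2-\chi .\tag{8}$$

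Since $\mathcal L(x,y',z')\ge f^*$, formula (6) and Lemma 3.3(b) bound $x$, $v$, $y$ and $s$, and hence also $\xi$ and $w$. Moreover, $s(t)^{-1}\preceq s(0)^{-1}+\int_0^tw$. So $s$ cannot reach the boundary of $\mathcal K$ in finite time.

(b) By (8), $\|v\|^2+\chi$ is integrable. It is uniformly continuous in $t$, so it tends to zero. The limit set of the trajectory is therefore a compact invariant set on which $v=0$, $\chi=0$ and $s\in\mathcal K$.

Consider a solution in this set, defined for all real $t$. Along it, $x$ and $w=-g(x)$ are constant. Then $\dot y$ is constant, and it vanishes because $y$ is bounded.

By Lemma 3.1, $s(0)$ and $w$ share a frame. The span of this frame is invariant under $\dot s=R(s,w)$, and on it the equation reads

$$\dot\lambda_i=\omega_i(\omega_i-\lambda_i^2),\qquad\lambda_i\ge0 .$$

If $\omega_i=0$, then $\lambda_i$ is constant. Otherwise the right-hand side has at most one zero in $[0,\infty)$. A nonconstant solution bounded on $\mathbb R$ would have to join two distinct zeros, so $\lambda_i$ is again constant. Thus $s$ and $\xi=\nabla g(x)\beta(s)$ are constant.

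(c) Take two limit points, with KKT points $(x_i,y_i,z_i)$ and corresponding values $\xi_i,s_i,w_i$ for $i=1,2$. Both $(x_1,y_1,z_1)$ and $(x_2,y_1,z_1)$ are KKT points, so their functions (6) converge along the trajectory. Up to a constant, the difference of these functions is $(x_2-x_1)^T(2x+\xi)$. This expression therefore has the same value at both limit points. By convexity of $\langle\beta(s_i),g(\cdot)\rangle$,

$$\begin{aligned}0&=2\|x_1-x_2\|^2+(x_1-x_2)^T\big(\nabla g(x_1)\beta(s_1)-\nabla g(x_2)\beta(s_2)\big)\\&\ge2\|x_1-x_2\|^2-\langle\beta(s_1)-\beta(s_2),w_1-w_2\rangle .\end{aligned}$$

By Lemma 3.2, $\beta(s_i)-\beta(\sqrt{w_i})$ is a combination of idempotents on which $z_i$ is positive. These are orthogonal to both $w_1$ and $w_2$, because $\langle z_i,w_j\rangle=0$ for all $i,j$. Hence Lemma 2.1(e) gives

$$\langle\beta(s_1)-\beta(s_2),w_1-w_2\rangle=\langle\beta(\sqrt{w_1})-\beta(\sqrt{w_2}),w_1-w_2\rangle\le0.\tag{9}$$

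Therefore $x_1=x_2$. □

**Theorem 4.2.** *A trajectory with $s(0)\in\operatorname{int}\mathcal K$ is bounded if and only if (1) has a KKT point. In that case, $\bar x(t)=t^{-1}\int_0^tx$ satisfies*

$$|f(\bar x)-f^*|+\|A\bar x-b\|+\operatorname{dist}(-g(\bar x),\mathcal K)=O(1/t).$$

**Proof.** A bounded trajectory keeps $s$ in $\operatorname{int}\mathcal K$, as above, and every $V_\pi$ is bounded below along it. Integrating (7) and applying Jensen's inequality gives

$$\mathcal L(\bar x,y',z')-\mathcal L(x',\bar y,\bar z)\le C/t,\tag{10}$$

where bars denote time averages and $C$ is uniform for $\pi$ in bounded sets. Any limit point of the averages is thus a saddle point. The converse is Theorem 4.1(a).

Let $(x^*,y^*,z^*)$ be a KKT point and take $x'=x^*$. Then (10) gives $\mathcal L(\bar x,y',z')-f^*\le C/t$. Maximize over $\|y'-y^*\|\le1$ and $z'=z^*+a$ with $a\in\mathcal K$, $\|a\|\le1$. This yields

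$$\big[\mathcal L(\bar x,y^*,z^*)-f^*\big]+\|A\bar x-b\|+\operatorname{dist}(-g(\bar x),\mathcal K)\le C/t .$$

The bracket is nonnegative. This bounds both residuals, and it then gives $f(\bar x)-f^*\ge-O(1/t)$. The choice $(y',z')=0$ gives the upper bound. □

We turn to local stability. Let $\pi^*=(x^*,y^*,z^*)$ be a KKT point with equilibrium $u^*$, and put $w^*=-g(x^*)$. Let $\mathcal T$ be the space of solutions $(\delta x,\delta y,\delta z)$ of the linearized KKT system

$$\nabla^2_{xx}\mathcal L\,\delta x-A^T\delta y+\nabla g\,\delta z=0,\qquad A\delta x=0,\qquad z^*\circ\delta w+w^*\circ\delta z=0,\tag{11}$$

where $\delta w=-\nabla g^T\delta x$ and derivatives are evaluated at $\pi^*$.

**Assumption 4.1.** The pair $(w^*,z^*)$ is strictly complementary, and at least one of the following holds.

(a) $\mathcal T=\{0\}$.

(b) $f$ is linear or quadratic, and $g$ is affine.

The equilibria of (2) are determined by the zeros of

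$$\Phi(x,y,s)=\Big(\nabla_x\mathcal L\big(x,y,Z(s,-g(x))\big),\ Ax-b,\ R(s,-g(x))\Big).$$

**Lemma 4.2.** *Under Assumption 4.1, the zeros of $\Phi$ near $(x^*,y^*,s^*)$ form a manifold of dimension $\dim\mathcal T$, whose tangent space at that point is $\ker D\Phi$. In case (a), the KKT point is unique.*

**Proof.** Write $w^*=\sum\omega_ic_i$ and $z^*=\sum\zeta_ic_i$ in a common frame, and let $I=\{i:\omega_i>0\}$. Let $\mathbb V_w$ be the sum of the $\mathbb V_{ij}$ with $i,j\in I$, and $\mathbb V_z$ the sum of those with $i,j\notin I$.

The last equation of (11) says that $\delta z$ has no component in $\mathbb V_w$, that $\delta w$ has none in $\mathbb V_z$, and that $\omega_i\delta z_{ij}=-\zeta_j\delta w_{ij}$ for $i\in I$, $j\notin I$. Multiplying the first equation by $\delta x^T$ gives

$$\delta x^T\nabla^2_{xx}\mathcal L\,\delta x+\sum_{i\in I,\,j\notin I}\frac{\zeta_j}{\omega_i}\|\delta w_{ij}\|^2=0 .\tag{12}$$

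Hence $\delta w\in\mathbb V_w$ and $\delta z\in\mathbb V_z$. In case (b), it follows that all points of $\pi^*+\mathcal T$ near $\pi^*$ are KKT points. In case (a) this is trivial.

Conversely, the KKT set is convex, so differentiation along segments shows that it lies in $\pi^*+\mathcal T$. This gives uniqueness in case (a). The map $\sigma$ is smooth near the invertible element $w^*-z^*$. By Lemma 3.2, the nearby zeros of $\Phi$ therefore form a manifold of dimension $\dim\mathcal T$.

It remains to show that $\dim\ker D\Phi\le\dim\mathcal T$. At $(s^*,w^*)$,

$$\delta R=\big(2L(w^*)-P(s^*)\big)\delta w-2L(s^*\circ w^*)\delta s .\tag{13}$$

On $\mathbb V_{ij}$, the coefficient of $\delta s$ is nonzero unless $i,j\notin I$. In that case the coefficient of $\delta w$ is $-\lambda_i\lambda_j\ne0$. So $R$ is a submersion at this point, and every solution of $\delta R=0$ is tangent to $\{R=0\}$.

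On this set, near $(s^*,w^*)$, we have $w\circ Z=0$ and $s=\sigma(w-Z)$. The first identity shows that $(\delta x,\delta y,\delta s)\mapsto(\delta x,\delta y,\delta Z)$ maps $\ker D\Phi$ into $\mathcal T$. The second shows that this map is injective. □

**Theorem 4.3.** *Let $\pi^*$ be a strictly complementary KKT point.*

(a) *The equilibrium $u^*$ is Lyapunov stable.*

(b) *Under Assumption 4.1(a), $u^*$ is exponentially stable, and every trajectory with $s(0)\in\operatorname{int}\mathcal K$ converges to it exponentially.*

(c) *Under Assumption 4.1(b), every trajectory having $u^*$ as a limit point converges to it exponentially.*

**Proof.** The function $v$ is $C^1$ and vanishes at $u^*$. Also, $D=\frac12\nabla^2g(x^*)[x-x^*,x-x^*]+o(\|x-x^*\|^2)$. By (6) and Lemma 3.3(b),

$$V_{\pi^*}(u^*+d)=V_{\pi^*}(u^*)+Q(d)+o(\|d\|^2),$$

where $Q$ is a positive definite quadratic form. Together with (8), this proves (a).

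Let $J$ be the Jacobian of (2) at $u^*$. Integrate (8) from the initial state $u^*+\varepsilon d$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. We obtain

$$Q(e^{tJ}d)+\int_0^t\|\delta v\|^2\le Q(d),$$

where $\delta v$ is the linearization of $v$ along $e^{tJ}d$. Thus $e^{tJ}$ is bounded for $t\ge0$. It follows that $\ker J^2=\ker J$ and that no eigenvalue has positive real part.

Suppose that $\mathrm i\nu$ is an eigenvalue, with $\nu\ne0$ real. The real and imaginary parts of an eigenvector generate periodic solutions, so the last inequality forces $\delta v=0$. The equations for $x$ and $y$ then give $\delta x=0$ and $\delta y=0$, and hence $\delta w=0$. By (13),

$$\mathrm i\nu\,\delta s=-2L(s^*\circ w^*)\delta s .$$

The operator on the right is self-adjoint, so $\delta s=0$. Then $\delta\xi=0$ as well, which is a contradiction.

The kernel of $J$ consists of the vectors in $\ker D\Phi$, completed by the value of $\delta\xi$ for which $\delta v=0$. In case (b) of the theorem, Lemma 4.2 shows that this kernel is trivial, so $u^*$ is exponentially stable. It is the only equilibrium, and Theorem 4.1 shows that every trajectory with $s(0)\in\operatorname{int}\mathcal K$ tends to it. Part (c) follows from Lemmas 4.2 and 2.2(b). □

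**Remark 4.1.** Assumption 4.1(b) of [18] requires $[A^T\ \nabla g]$ to have full column rank and $\nabla^2_{xx}\mathcal L$ to be positive definite on $\ker A$. At a strictly complementary point, this implies $\mathcal T=\{0\}$ by (11) and (12). Our condition also covers linear objectives. Strict complementarity is not among the assumptions of [18], but Example 5.2 shows that a $C^1$ network cannot dispense with it in general.

## 5. Discretization and examples

Let $\mathbb V$ be a space of symmetric matrices with the Frobenius norm, and consider

$$\min\ f(x)\quad\text{s.t.}\quad Gx+h\succeq0,\tag{14}$$

where $G$ is linear with adjoint $G^*$. This includes every linear semidefinite program in dual standard form. We use Model I, so $E(s)=\frac13\operatorname{tr}s^3$.

For a step size $\tau>0$, put $\theta=\sqrt\tau$ and

$$B=s^2-w,\qquad N=sw-ws,\qquad R_\theta=w^2-sws+\theta N^TN,\qquad Z_\theta=B(e-\theta w)B .$$

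Let $w_k=Gx_k+h$, $z_k=Z_\theta(s_k,w_k)$ and $\hat z_k=z_k-R_\theta(s_k,w_k)$, with $\hat z_{-1}=\hat z_0$. The iteration is

$$s_{k+1}=s_k+\tau R_\theta(s_k,w_k),\qquad x_{k+1}=x_k-\tau\big(\nabla f(x_k)-G^*(2\hat z_k-\hat z_{k-1})\big).\tag{15}$$

Each step evaluates $\nabla f$, $G$ and $G^*$ once. It uses the seven products $s^2$, $w^2$, $sw$, $(sw)s$, $N^TN$, $wB$ and $B(B-\theta wB)$. The reflection $2\hat z_k-\hat z_{k-1}$ and its telescoping are taken from Malitsky and Tam [16].

**Lemma 5.1.** *Let $(s,w)$ range over a bounded set with $s\succ0$. Put $s^+=s+\tau R_\theta$ and $\mu^2=\|wB\|^2+\|N\|^2$. For all sufficiently small $\tau$, we have $\|R_\theta\|\le C\mu$, $Z_\theta\succeq0$, $s^+\succ0$, and*

$$(s^+)^{-1}\preceq s^{-1}+\tau w,\qquad E(s^+)-E(s)\le-\tau\langle w,Z_\theta-R_\theta\rangle-\tfrac12\tau\theta\mu^2 .$$

*Here $C$ and the threshold for $\tau$ depend only on the bounded set.*

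**Proof.** Let $\|s\|,\|w\|\le\rho$. The first claim follows from $w^2-sws=-wB-Ns$. The second holds when $\theta\rho\le1$.

For small $\tau$, the matrix $M=(s^{-1}+\tau w)^{-1}$ satisfies $0\prec M\preceq2\rho e$. The resolvent identity gives

$$M=s-\tau sws+\tau^2swMws .$$

Since $ws=sw-N$, we have $swMws\preceq4\rho^3w^2+4\rho N^TN$. Thus $M\preceq s^+$ once $4\rho^3\tau\le1$ and $4\rho\tau\le\theta$. This proves the third and fourth claims.

In Model I, $\chi=\frac12\|N\|^2$. Moreover, $\operatorname{tr}(wBwB)=\|wB\|^2-\frac12\|sN+Ns\|^2$. Hence (3) gives, for small $\theta$,

$$\langle s^2,R_\theta\rangle+\langle w,Z_\theta-R_\theta\rangle=-\tfrac12\|N\|^2+\theta\langle B,N^TN\rangle-\theta\operatorname{tr}(wBwB)\le-\theta\mu^2 .$$

Finally, $E(s^+)-E(s)=\tau\langle s^2,R_\theta\rangle+O(\tau^2\mu^2)$, and $\tau=\theta^2$. □

**Theorem 5.1.** *Suppose that (14) has a KKT point. For every $x_0$ and every $s_0\succ0$, there is $\tau_0>0$ such that the following hold for $0<\tau\le\tau_0$.*

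(a) *The iterates are bounded, $x_k$ converges to a solution, and every limit point of $(x_k,z_k)$ is a KKT point.*

(b) *The average of $x_1,\dots,x_k$ has objective error and infeasibility $O(1/k)$.*

(c) *If a limit point satisfies Assumption 4.1, then $(x_k,s_k,z_k)$ converges R-linearly.*

**Proof.** Fix a solution $x^*$ and $z'\succeq0$, and let $S$ be given by (4) with $w'=w^*$. Put $\Delta_k=x_{k+1}-x_k$, $d_k=\hat z_k-\hat z_{k-1}$ and

$$V_k=\tfrac12\|x_k-x^*\|^2+S(s_{k+1})+\tau\langle d_k,w_k-w^*\rangle+2\tau\|d_k\|^2+\tfrac14\tau\theta\mu_k^2 .$$

For small $\tau$,

$$V_k\ge\tfrac14\|x_k-x^*\|^2+S(s_{k+1}).\tag{16}$$

Suppose for the moment that $x_k,x_{k+1},s_k,s_{k+1}$ have norm at most $\rho$ and that $s_k\succ0$. In the next estimates, $C$ depends only on $\rho$ and the data. Lemma 5.1 and $\langle z_{k+1},w^*\rangle\ge0$ give

$$S(s_{k+2})-S(s_{k+1})\le-\tau\langle\hat z_{k+1},w_{k+1}-w^*\rangle+\tau\langle w_{k+1},z'\rangle-\tfrac12\tau\theta\mu_{k+1}^2 .$$

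Since $f$ is convex with a locally Lipschitz gradient,

$$\begin{aligned}\tfrac12\|x_{k+1}-x^*\|^2-\tfrac12\|x_k-x^*\|^2\le{}&-(\tfrac12-C\tau)\|\Delta_k\|^2-\tau\big(f(x_{k+1})-f^*\big)\\&+\tau\langle\hat z_{k+1}-d_{k+1}+d_k,\ w_{k+1}-w^*\rangle .\end{aligned}$$

We also have

$$\langle d_k,G\Delta_k\rangle\le\|d_k\|^2+C\|\Delta_k\|^2,\qquad\|d_{k+1}\|^2\le C\big(\|\Delta_k\|^2+\tau^2\mu_k^2\big).$$

Combining these estimates gives, for small $\tau$,

$$V_{k+1}-V_k\le-\tfrac14\|\Delta_k\|^2-\tau\|d_k\|^2-\tfrac18\tau\theta\mu_k^2-\tau\big(\mathcal L(x_{k+1},z')-f^*\big).\tag{17}$$

(a) Let $z'$ be a multiplier, so that the last term in (17) is nonpositive. Put $\Lambda=\frac12\|x_0-x^*\|^2+S(s_0)+1$. By Lemma 3.3(b), we can choose $\rho$ so that

$$\tfrac14\|x-x^*\|^2+S(s)\le\Lambda\quad\Longrightarrow\quad\|x\|,\|s\|\le\rho-1 .$$

For small $\tau$ we have $V_0\le\Lambda$. If $V_0,\dots,V_k\le\Lambda$, then (16) bounds $x_0,\dots,x_k$ and $s_0,\dots,s_{k+1}$ by $\rho-1$. Hence $\|x_{k+1}\|\le\rho-1+C\tau\le\rho$, and (17) gives $V_{k+1}\le\Lambda$. By induction the iterates are bounded. So (17) holds for all $k$, and for every choice of $x^*$ and $z'$.

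Summing (17) shows that $\Delta_k$, $d_k$ and $\mu_k$ tend to zero. Every limit point therefore satisfies $R=0$, $z=B^2$ and $\nabla f(x)=G^*z$. It is a KKT point by Lemma 3.2.

Let $(x^{(1)},s^{(1)})$ and $(x^{(2)},s^{(2)})$ be two limit points. Comparing the convergent sequences $V_k$ for $x^*=x^{(1)}$ and $x^*=x^{(2)}$, with the same multiplier, gives

$$\|x^{(1)}-x^{(2)}\|^2+\langle s^{(1)}-s^{(2)},w^{(1)}-w^{(2)}\rangle=0 .$$

The inner product is nonnegative by (9), so $x^{(1)}=x^{(2)}$.

(b) Sum (17) for $z'$ in a bounded set, and argue as in Theorem 4.2.

(c) Constants may now depend on $\tau$. For a KKT point $\pi$ near the limit point $\pi^*$, let $U_k^\pi=V_k-\min S\ge0$, with $V_k$ and $S$ formed from $\pi$. The sequence $U_k^{\pi^*}$ is nonincreasing and tends to zero along a subsequence. By (16) and Lemma 3.3(b), $(x_k,s_k)\to(x^*,s^*)$.

Let $m_k$ be the infimum of $U^\pi_k$ over a small neighborhood of $\pi^*$ in the KKT set, and put $\varepsilon_k=\|\Delta_k\|+\|d_k\|+\mu_k$. By (17), $m_{k+1}\le m_k-c\varepsilon_k^2$ for some $c>0$.

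By (15), $\|\Phi(x_k,s_k)\|\le C\varepsilon_k$. For large $k$, Lemmas 4.2 and 2.2(a) give a zero of $\Phi$ within distance $C\varepsilon_k$ of $(x_k,s_k)$. Using the corresponding $\pi$ and Lemma 3.3(b), we get $m_k\le C\varepsilon_k^2$. Hence $m_k$ and $\varepsilon_k$ decay geometrically, and so do the steps of (15). □

**Example 5.1.** Consider

$$\min\ x\quad\text{s.t.}\quad(x,1,0)\in\mathcal K^3,$$

where $\mathcal K^3$ is the three-dimensional second-order cone. The KKT point $x^*=1$, $z^*=(1,-1,0)$ is strictly complementary, and (11) has only the zero solution. By Theorem 4.3, network (2) converges exponentially whenever $s(0)\in\operatorname{int}\mathcal K^3$.

A spectral mirror flow sets $z=\varphi(a)$ and $\dot a=-(x,1,0)$. The choice $\varphi=\exp$ gives the exponential multiplier flow. The vectors $(z_2,z_3)$ and $(a_2,a_3)$ are parallel, so for large $t$,

$$z_3(t)=\frac{a_3(0)}{a_2(0)-t}\,z_2(t).$$

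If $a_3(0)\ne0$, then $z(t)$ cannot approach $z^*$ faster than $1/t$, whatever $\varphi$ and the primal dynamics are.

**Example 5.2.** Consider $\min\{(x-a)^2:x\ge0\}$, whose solution is $\max\{a,0\}$. Strict complementarity fails only at $a=0$. Take any network that is $C^1$ jointly in its state and in $a$, has $x$ as a state variable, and solves the problem for every $a$ from a fixed initial state.

At $a=0$ its trajectory cannot tend to an exponentially stable equilibrium. Such an equilibrium would continue as a $C^1$ function of $a$ and would still attract the trajectory for small $|a|$. This would make $\max\{a,0\}$ differentiable at zero.

## 6. Concluding remarks

A Riccati equation can take the place of the projection onto a symmetric cone in a primal–dual network. The proof rests on identity (3), in which the error caused by noncommutativity has the sign of a dissipation. The resulting network is smooth, solves every problem (1) that has a KKT point, and converges exponentially when a limit point satisfies Assumption 4.1.

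Two questions remain open. If the multipliers are not unique and no limit point is strictly complementary, we have shown that $(y,z)$ approaches the multiplier set, but not that it converges to a single point. Also, the threshold in Theorem 5.1 depends on the size of a KKT point, so a practical code would need an adaptive step rule. We have not tested the method numerically.
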